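# CRITICAL MOMENTS OF THE DEVIANCE FOR PENALIZED QUASI-LIKELIHOOD ESTIMATION IN PARTIAL LINEAR MODELS

Claude

*Autonomous unpublished manuscript*

We study the global maximizer of a quasi-likelihood with a Sobolev penalty of order $k$, in a partial linear model whose mean is correct and whose variance function may be wrong. Concavity is not assumed. For a smooth increasing link, a smooth positive variance function, a nondegenerate design and bounded conditional variance, the optimal rate holds once the deviance of one observation has a bounded conditional moment of order $1+1/(2k)$. If also the design density is bounded above and below, the errors have all moments, and an exponential growth condition holds, the critical order is $3/4$ for $k=1$, $5/16$ for $k=2$ and $1$ for $k\ge3$. None of these orders can be lowered. For such designs, with exponential responses, log link, variance function $s^3$ and $k=3$, the probability that the estimated slope lies within any fixed distance of the truth tends to $1/e$.

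## 1. Introduction.

Suppose that we observe $n$ independent copies $(Y_i,T_i)$ of $(Y,T)$, where $Y$ is real and $T=(X,Z)\in[0,1]^2$, and that

$$\mu_0(T)=E(Y\mid T)=F(g_0(T)) \tag{1.1}$$

for a known link $F$. The function $g_0(x,z)=\theta_0x+m_0(z)$ belongs to

$$\mathscr G=\{g(x,z)=\theta x+m(z):J(g)<\infty\},\qquad J^2(g)=\int_0^1 (m^{(k)}(z))^2\,dz,$$

where $k\ge 1$. Choose a working variance function $V$, and put $f=F'$, $l=f/V(F)$ and $W=Y-\mu_0(T)$. Measured from its value at the truth, the quasi-likelihood of Wedderburn (1974) for observation $i$ is

$$G_i(\xi)=\int_{g_0(T_i)}^{\xi}(Y_i-F(u))\,l(u)\,du. \tag{1.2}$$

The penalized quasi-likelihood estimator $\hat g_n=\hat\theta_nx+\hat m_n(z)$ is any maximizer over $\mathscr G$ of

$$L_n(g)=\sum_{i=1}^nG_i(g(T_i))-n\lambda_n^2\,[J^2(g)-J^2(g_0)]. \tag{1.3}$$

Let $P_0$ be the law of $(Y,T)$, and let $\|\cdot\|$ and $\|\cdot\|_n$ be the theoretical and empirical $L_2$ norms. We call $g$ a *competitor* if $L_n(g)\ge0$. The estimator is *well behaved* if

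$$\sup_{g:\,L_n(g)\ge0}\left\{\frac{\|g-g_0\|+\|g-g_0\|_n}{\lambda_n}+J(g)\right\}=O_P(1). \tag{1.4}$$

In that case a maximizer exists with probability tending to one, by weak compactness, and $\lambda_n\asymp n^{-k/(2k+1)}$ gives the optimal rate. The estimator *breaks down* if, for every $A<\infty$,

$$P\Big(\sup_{|g|_\infty\le A}L_n(g)<\sup_{g\in\mathscr G}L_n(g)\Big)\to1,$$

so that every maximizer is unbounded in supremum norm.

Mammen and van de Geer (1997) obtained the rate for $\hat g_n$ and the asymptotic normality of $\hat\theta_n$, without requiring $V$ to be the true variance. Their general rate lemma assumes subexponential errors, $V$ bounded away from zero, and $|l|$ bounded away from zero and infinity. They identify consistency as the difficult step outside this case. They handle binary responses by a separate argument, and leave their exponential example conditional on a proof that the estimator stays bounded.

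Our aim is to find out how far these restrictions can be removed. The answer is expressed through

$$D_i=\sup_{\xi\in\mathbf R}G_i(\xi),$$

which is half the deviance of observation $i$ at the true mean. We write $D$ for a generic copy. Under the smoothness, design, variance and tuning assumptions of Section 2.1, we prove the following.

(a) The estimator is well behaved if $E(D^{1+1/(2k)}\mid T)$ is bounded, with no growth condition on $F$ or $V$ (Theorem 3.4). No smaller exponent suffices, even for Gaussian errors and the identity link (Theorem 6.1).

(b) Suppose also that $T$ has a density bounded above and below, that $W$ has all moments, and that $l(\xi)\le C(1+|\int_0^\xi l|)$. Then a bounded conditional moment of $D$ of order $q$ suffices, where

$$q>3/4\quad(k=1),\qquad q>5/16\quad(k=2),\qquad q=1\quad(k\ge3)$$

(Theorems 5.3 and 5.5). None of these three numbers can be lowered (Theorem 7.2).

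The dependence on $k$ in (b) is not monotone, and the cubic spline tolerates the heaviest tails. To collect the gain $D_i$, a function must separate $T_i$ from its neighbors. This becomes more expensive from $k=1$ to $k=2$, but for $k\ge3$ an unpenalized parabola does it.

EXAMPLE 1. The function $V$ is bounded away from zero. This includes least squares with a nonlinear link.

EXAMPLE 2. The response is binary, $F(\mathbf R)\subset(0,1)$, and $\int_0^1s(1-s)/V(s)\,ds<\infty$.

EXAMPLE 3. Given $T$, the response is exponential, $F(\xi)=e^\xi$, and $V(s)=s^p$. The design density is bounded above and below. The correct power is $p=2$. For $\lambda_n\asymp n^{-k/(2k+1)}$, the estimator is well behaved if $p<p_k$ and breaks down if $p>p_k$, where

$$p_1=10/3,\qquad p_2=26/5,\qquad p_k=3\quad(k\ge3). \tag{1.5}$$

Thus the inverse Gaussian variance function $s^3$ is critical for $k\ge3$. In Section 7 we compute the limiting probability of success in this case. For $k=3$ we obtain $P(|\hat\theta_n-\theta_0|\le A)\to1/e$ for every $A>0$. We do not decide the boundary cases $p=p_1$ and $p=p_2$.

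In parametric models, consistency under a wrong variance function is classical for compact parameter sets [Gouriéroux, Monfort and Trognon (1984)]; see also McCullagh (1983). For penalized estimators, the general theories of Cheng and Shang (2015) and Huang and Su (2021) require a concave criterion, which in Example 3 means $1\le p\le2$. Han and Wellner (2019) and Kuchibhotla and Patra (2022) study how many moments least squares needs over uniformly bounded classes. Here the class is unbounded, and the loss need be neither convex nor Lipschitz.

Integrability of $D$ is an envelope condition of the kind used by Wald (1949). That one extreme observation can take over a likelihood is known from Ferguson (1982). Correia, Guimarães and Zylkin (2026) show that gamma and inverse Gaussian pseudo-likelihoods may have no maximizer when some responses are zero. In our Example 3 the responses are positive, and for $p>2$ a maximizer always exists.

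Section 2 collects the assumptions and tools. Section 3 proves the rate in (a), Section 4 derives asymptotic normality, and Section 5 proves the rates in (b). Section 6 treats the examples and the sharpness of (a). Section 7 contains the lower bounds for Example 3.

## 2. Assumptions, notation and technical tools.

### 2.1. *Assumptions.*

The smoothing parameter may be random. As in Mammen and van de Geer (1997), it satisfies

$$\lambda_n=o_P(n^{-1/4}),\qquad 1/\lambda_n=O_P(n^{k/(2k+1)}). \tag{2.1}$$

Condition (2.1) and the next three conditions hold throughout.

(B0) $F$ and $l$ are twice continuously differentiable on $\mathbf R$, with $f>0$ and $l>0$.

(B1) $Z$ has a density on $[0,1]$ bounded away from zero and infinity, and $X$ is not almost surely a function of $Z$.

(B2) $E(W^2\mid T)$ is bounded.

Discrete $X$ is allowed. The differentiability in (B0) and the design condition (B1) go beyond what Mammen and van de Geer need for their rate lemma. The following conditions are used only where stated.

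(B3) $T$ has a density on $[0,1]^2$ bounded away from zero and infinity.

(B4) $E|W|^j<\infty$ for all $j$.

(B5) $l(\xi)\le C(1+|\int_0^\xi l(u)\,du|)$ for all $\xi\in\mathbf R$.

### 2.2. *Notation.*

We write w.h.p. for "with probability tending to one". Positive constants $c,C$ do not depend on $n$, on $g$, or on the interval considered. Put $f_0=f(g_0)$ and $l_0=l(g_0)$.

Let $h=1/\lceil n^{1/(2k+1)}\rceil$, and divide $[0,1]$ into *cells* of length $h$. Note that $nh^2\to\infty$. After changing $\lambda_n$ on an event of arbitrarily small probability, we may assume in the proofs that

$$\kappa h^k\le\lambda_n\le n^{-1/4} \tag{2.2}$$

for a fixed $\kappa\in(0,1]$. Constants may depend on $\kappa$.

For an interval $I$, let $\bar I=[0,1]\times I$. We write $\sum_I$ for the sum over $i$ with $Z_i\in I$, and $J_I^2(g)=\int_I(m^{(k)})^2$. Let $\mathscr P=\{g:J(g)=0\}$, a space of dimension $k+1$. By Taylor's formula, there is a $\varphi\in\mathscr P$ with the same slope $\theta$ as $g$ such that

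$$|g-\varphi|\le|I|^{k-1/2}J_I(g)\quad\text{on }\bar I. \tag{2.3}$$

For $I=[0,1]$ this gives $m=m_1+m_2$, where $m_1$ is a polynomial of degree less than $k$ and $|m_2^{(j)}|_\infty\le J(g)$ for $0\le j<k$.

Three facts hold uniformly over nonzero polynomials $\pi$ of degree less than $k$ on $[0,1]$, by compactness:

$$|\pi'|_\infty\le C|\pi|_\infty,\qquad \mathrm{Leb}\{|\pi|\ge\tfrac34|\pi|_\infty\}\ge c,\qquad \lim_{s\downarrow0}\,\sup_\pi\mathrm{Leb}\{|\pi|\le s|\pi|_\infty\}=0. \tag{2.4}$$

For $\delta=\vartheta x+a(z)\in\mathscr G$ and a cell $I$, define

$$\rho_I^2(\delta)=h^{2k-1}J_I^2(\delta),\qquad |\delta|_I^2=\vartheta^2+h^{-1}\int_Ia^2\,dz+\rho_I^2(\delta),\qquad \|\delta\|_*^2=h\sum_{\text{cells}}|\delta|_I^2.$$

Sobolev's inequality, rescaled to $I$, and (B1) give

$$\sup_{\bar I}|\delta|\le C|\delta|_I,\qquad \|\delta\|_*^2\asymp\|\delta\|^2+h^{2k}J^2(\delta). \tag{2.5}$$

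Let $B_0=|g_0|_\infty+2$. For $B\ge B_0$, let $\xi^B$ be the point of $[-B,B]$ closest to $\xi$. The *excess* of $g$ on $I$ is

$$\Delta_I(g)=\sum\nolimits_I\,[G_i(g(T_i))-G_i(g^B(T_i))],$$

and $\Delta=\Delta_{[0,1]}$. Finally, put $M(t,\xi)=-E(G_1(\xi)\mid T_1=t)$. By (B0),

$$M(t,\xi^B)=\int_{g_0(t)}^{\xi^B}(F(u)-\mu_0(t))\,l(u)\,du\ \ge\ c_0\,[(\xi-g_0(t))^2\wedge1], \tag{2.6}$$

where $c_0>0$ does not depend on $B$.

### 2.3. *Technical tools.*

We use two known facts about Vapnik–Chervonenkis (VC) classes. Here $P_n$ is the empirical measure, $U$ is a function of $(Y,T)$, and $U_i=U(Y_i,T_i)$.

THEOREM 2.1. *Let $\mathscr A$ be a VC class of sets. There is a $C$, depending only on its index, such that*

$$E\sup_{A\in\mathscr A}|n(P_n-P_0)(U1_A)|^2\le Cn\,EU^2, \tag{2.7}$$

*and such that w.h.p., for all $A\in\mathscr A$,*

$$|P_n(A)-P_0(A)|\le C\left(\sqrt{P_0(A)\,n^{-1}\log n}+n^{-1}\log n\right). \tag{2.8}$$

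See van der Vaart and Wellner (1996), Theorems 2.6.7 and 2.14.1, for (2.7), and Boucheron, Bousquet and Lugosi (2005), Theorem 5.1, for (2.8). The sets $\bar I\cap\{\varphi>u\}$, with $I$ an interval, $\varphi\in\mathscr P$ and $u\in\mathbf R$, form a VC class.

By Chebyshev's inequality and $nh^2\to\infty$, w.h.p.

$$\sum\nolimits_I(1+|W_i|)\le Cnh\quad\text{for all cells }I. \tag{2.9}$$

With (2.5), this gives $\sum_i(1+|W_i|)\delta^2(T_i)\le Cn\|\delta\|_*^2$ for all $\delta\in\mathscr G$. In particular, $\|\delta\|_n\le C\|\delta\|_*$.

LEMMA 2.2. *Fix $B\ge B_0$ and $\varepsilon>0$. Then w.h.p., for all cells $I$ and all $g\in\mathscr G$,*

$$\sum\nolimits_IG_i(g^B(T_i))\le-n\int_{\bar I}M(t,g^B(t))\,dP_0+\varepsilon nh\,(1+\rho_I^2(g)).$$

PROOF. Split $I$ into $R$ equal intervals. On each of them, (2.3) approximates $g$ by some $\varphi\in\mathscr P$ within $R^{-1/2}\rho_I(g)$. The map $\xi\mapsto G_i(\xi^B)$ has Lipschitz constant at most $C_B(1+|W_i|)$. By (2.9), the replacement therefore changes the sum and its expectation by at most $C_B'R^{-1/2}nh\rho_I(g)$ in total. Fix $R$ so that this is at most $\varepsilon nh(1+\rho_I^2(g))/2$.

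Next,

$$G_i(\varphi^B(T_i))=G_i(-B)+\int_{-B}^B(Y_i-F(u))\,l(u)\,1\{\varphi(T_i)>u\}\,du.$$

By (2.7), the supremum over $\varphi$ of the absolute centered sum over one subinterval has second moment $O(nh)$. The probability that it exceeds $\varepsilon nh/(2R)$ on any of the $R/h$ subintervals is $O(1/(nh^2))$. □

LEMMA 2.3. *If $E(U^2\mid T)$ is bounded, there are random variables $\zeta_I$ with $E\zeta_I^2\le C$ such that, for all cells $I$, all $\delta\in\mathscr G$ and $j=1,2$,*

$$|n(P_n-P_0)(U\delta^j1_{\bar I})|\le\zeta_I\sqrt{nh}\,|\delta|_I^j.$$

*Moreover, $\sum_{\rm cells}\zeta_I^2=O_P(n\lambda_n^2)$ and $\max_I\zeta_I=o_P(\sqrt{nh})$.*

PROOF. In the Hilbert space with norm $|\cdot|_I$, write $\delta(t)=\langle\delta,e_t\rangle$ for $t\in\bar I$. By (2.5), $|e_t|_I\le C$. Also $\delta^2(t)=\langle\delta\otimes\delta,e_t\otimes e_t\rangle$. The centered sums of $U_i1_{\bar I}(T_i)e_{T_i}$ and of $U_i1_{\bar I}(T_i)\,e_{T_i}\otimes e_{T_i}$ have expected squared norm at most $Cnh$. Let $\zeta_I\sqrt{nh}$ be the larger of the two norms. Then $\sum\zeta_I^2=O_P(1/h)$, and $1/h$ is both $O(n\lambda_n^2)$ and $o(nh)$. □

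LEMMA 2.4. *Suppose that $E(U^2\mid T)$ is bounded and that $U$ has all moments. Let $\mathscr A$ be a VC class in $[0,1]^2$, and let $0<\gamma<1$. Then*

$$\sup_{A\in\mathscr A,\ P_0(A)\ge n^{\gamma-1}}\frac{|(P_n-P_0)(U1_A)|}{P_0(A)}=o_P(1).$$

PROOF. Truncate $U$ at $\pm n^{\gamma/4}$. W.h.p. this changes no $U_i$, and it changes $P_0(U1_A)$ by at most $Cn^{-\gamma/4}P_0(A)$. The truncated variable is the integral of $1\{U>s\}-1\{U<-s\}$ over $0<s<n^{\gamma/4}$. Apply (2.8) to the VC class of sets $\{T\in A,\ \pm U>s\}$. The resulting relative error is $O(n^{-\gamma/4}\sqrt{\log n})$. □

## 3. Rates of convergence.

The first two lemmas reduce (1.4) to a bound on the excess.

LEMMA 3.1. *For every $\eta>0$ there is an $\varepsilon>0$ with the following property. For each fixed $B\ge B_0$, w.h.p. every competitor with*

$$\Delta(g)\le\varepsilon n+\tfrac12n\lambda_n^2J^2(g) \tag{3.1}$$

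*satisfies*

$$|\theta-\theta_0|\le\eta,\qquad\lambda_nJ(g)\le\eta,\qquad d^2(g):=\int[(g-g_0)^2\wedge1]\,dP_0\le\eta. \tag{3.2}$$

PROOF. Take $\varepsilon\le\kappa^2/4$ and sum Lemma 2.2 over the cells. Using (2.2), (2.6), (3.1) and $L_n(g)\ge0$, we get for large $n$

$$c_0d^2(g)+\tfrac14\lambda_n^2J^2(g)\le2\varepsilon+\lambda_n^2J^2(g_0)\le3\varepsilon.$$

Let $X'$ be a conditionally independent copy of $X$ given $Z$. The triangle inequality gives

$$E[(\theta-\theta_0)^2(X-X')^2\wedge1]\le4d^2(g).$$

By (B1), $P(X\ne X')>0$. So (3.2) holds if $\varepsilon$ is small. □

LEMMA 3.2. *There are $\eta_0,\varepsilon_0>0$ with the following property. For each fixed $B\ge B_0$, uniformly over competitors with $|\theta-\theta_0|\le\eta_0$ and $\Delta_I(g)\le\varepsilon_0nh$ for all cells $I$,*

$$\|g-g_0\|_*=O_P(\lambda_n),\qquad J(g)=O_P(1),\qquad L_n(g)=O_P(n\lambda_n^2). \tag{3.3}$$

PROOF. Write $\delta=g-g_0=\vartheta x+a(z)$. Let $\eta\in(0,1/2)$ be a constant, to be fixed below, and require $\eta_0\le\eta/4$. Call a cell *good* if $\sup_I|a|\le\eta$, and *bad* otherwise. Let $b$ be the number of bad cells.

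Consider a bad cell. If $\rho_I(\delta)\le\eta/10$, then (2.3) and (2.4) show that $|a|\ge\eta/2$ on a fixed fraction of $I$. There $|\delta|\ge\eta/4$ for every $x$. Hence, whatever the value of $\rho_I(\delta)$,

$$c_0h^{-1}\int_{\bar I}(\delta^2\wedge1)\,dP_0+\frac{\kappa^2}8\rho_I^2(\delta)\ge2c_\eta$$

for a constant $c_\eta>0$. Take $\varepsilon_0=\min(c_\eta/3,\kappa^2/16)$ and $\eta_0=\min(\eta/4,\sqrt{c_\eta})$. For large $n$ we have $\rho_I^2(g)\le2\rho_I^2(\delta)+1$. Lemma 2.2 with $\varepsilon=\varepsilon_0$ now yields

$$\sum\nolimits_IG_i(g(T_i))-\tfrac14n\lambda_n^2J_I^2(\delta)\le-c_\eta nh. \tag{3.4}$$

On a good cell, $|\delta|\le2\eta$. With $U=Wl'(g_0)-f_0l_0$, Taylor's formula gives

$$G_i(g(T_i))\le W_il_0(T_i)\delta(T_i)+\tfrac12U_i\delta^2(T_i)+C\eta(1+|W_i|)\delta^2(T_i).$$

By Lemma 2.3, (2.5) and (2.9),

$$\sum\nolimits_IG_i(g(T_i))\le\zeta_I\sqrt{nh}\,|\delta|_I-cn\int_{\bar I}\delta^2dP_0+(C\eta+o_P(1))\,nh|\delta|_I^2, \tag{3.5}$$

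uniformly in $I$ and $g$. Here and in the rest of the proof, $c$ and $C$ do not depend on $\eta$.

Put

$$\Omega=\sum_{I\text{ good}}\int_{\bar I}\delta^2dP_0+c_\eta hb+\lambda_n^2J^2(\delta).$$

We claim that

$$h\sum_{I\text{ good}}|\delta|_I^2\le C\Omega. \tag{3.6}$$

Let $v_I=E[\operatorname{var}(X\mid Z)1\{Z\in I\}]$. Then $\vartheta^2v_I\le\int_{\bar I}\delta^2dP_0$ on good cells, and $\vartheta^2v_I\le C\eta_0^2h\le Cc_\eta h$ on bad cells. The sum of the $v_I$ is a positive constant, so $\vartheta^2\le C\Omega$. Since $\int_Ia^2dz\le C(\int_{\bar I}\delta^2dP_0+h\vartheta^2)$, the claim follows.

Now add (3.4) and (3.5) over the cells, and use $J^2(g)-J^2(g_0)\ge\frac12J^2(\delta)-2J^2(g_0)$. The Cauchy–Schwarz inequality and (3.6) give

$$0\le L_n(g)/n\le2\lambda_n^2J^2(g_0)+O_P(\lambda_n)\sqrt\Omega-(c-C\eta-o_P(1))\,\Omega.$$

Fix $\eta<c/(2C)$. Then $\Omega$ and $L_n(g)/n$ are $O_P(\lambda_n^2)$. Because $\lambda_n^2=o(h)$, w.h.p. there are no bad cells. So (3.6) gives (3.3). □

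The first two bounds in (3.3) imply the bound in (1.4). By (2.5), they also imply $|g-g_0|_\infty=O_P(\lambda_nh^{-1/2})=o_P(1)$.

COROLLARY 3.3. *For each fixed $A$, (3.3) holds uniformly over competitors with $|g|_\infty\le A$. Hence the estimator breaks down if $\sup_{\mathscr G}L_n/(n\lambda_n^2)\to\infty$ in probability.*

PROOF. For $B\ge A$, the excess of these functions is zero. Apply Lemmas 3.1 and 3.2. □

THEOREM 3.4. *If $E(D^{1+1/(2k)}\mid T)$ is bounded, then the estimator is well behaved.*

PROOF. By Lemmas 3.1 and 3.2, it suffices to show the following. For every $\varepsilon>0$ there is a $B$ such that w.h.p. $\Delta_I(g)\le C\varepsilon nh$ for all cells and all $g$, with $C$ independent of $\varepsilon$.

Let $d_B(y)=\int_B^\infty(y-F(u))_+\,l(u)\,du$. If $\xi>B$, then

$$G_i(\xi)-G_i(B)\le d_B(Y_i)\le d_{B_0}(Y_i)\le D_i.$$

Given $A>0$, let $y_A=\sup\{y:d_{B_0}(y)\le A\}$. This number is finite, and $d_{B_0}(y_A)\le A$ by monotone convergence. Hence $d_B(y_A)\to0$ as $B\to\infty$. If $D_i\le A$, then $d_B(Y_i)\le d_B(y_A)$. The case $\xi<-B$ is symmetric. So for $B$ large, depending on $A$ and $\varepsilon$,

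$$\Delta_I(g)\le\sum\nolimits_I(\varepsilon+D_i1\{D_i>A\}).$$

Put $q=1+1/(2k)$, so that $(nh)^q\asymp n$. Choose $A$ with $E(D1\{D>A\}\mid T)\le\varepsilon$. Since $ED^q<\infty$, for every $s>0$ we have $\max_iD_i\le snh$ w.h.p. By Chebyshev's inequality, the probability that $\sum_ID_i1\{A<D_i\le snh\}$ exceeds its mean by $\varepsilon nh$ in some cell is at most

$$\frac{n(snh)^{2-q}ED^q}{(\varepsilon nh)^2}\le C\varepsilon^{-2}s^{2-q}.$$

Let $s\downarrow0$ and use (2.9). □

REMARK 3.1. By Corollary 3.3, maximizing over $|g|_\infty\le A$ with a fixed $A>|g_0|_\infty$ gives the rate without any condition on $D$. The failures in Sections 6 and 7 concern the global maximizer. A good local maximizer exists w.h.p. in those examples too.

## 4. Asymptotic normality.

The argument of Mammen and van de Geer (1997), Theorem 4.1, carries over to our moment conditions. Put

$$H(z)=\frac{E(Xf_0l_0\mid Z=z)}{E(f_0l_0\mid Z=z)},\qquad\tilde X=X-H(Z).$$

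By (B0) and (B1), $E(f_0l_0\tilde X^2)>0$.

THEOREM 4.1. *If the estimator is well behaved and $J(H)<\infty$, then*

$$\hat\theta_n-\theta_0=\frac{n^{-1}\sum_{i=1}^nW_il_0(T_i)\tilde X_i}{E(f_0l_0\tilde X^2)}+O_P(\lambda_n^2).$$

*In particular, $\sqrt n(\hat\theta_n-\theta_0)$ is asymptotically normal.*

PROOF. The derivative of $L_n$ at $\hat g_n$ in the direction $x-H(z)$ vanishes. Hence $\sum_iG_i'(\hat g_n(T_i))\tilde X_i=O_P(n\lambda_n^2)$. For $\delta=\hat g_n-g_0$, we have $\|\delta\|_*=O_P(\lambda_n)$ and $|\delta|_\infty=o_P(1)$. With $U$ as in the proof of Lemma 3.2,

$$G_i'(\hat g_n(T_i))=W_il_0(T_i)+U_i\delta(T_i)+O((1+|W_i|)\delta^2(T_i)).$$

The remainders sum to $O_P(n\lambda_n^2)$ by (2.9). Lemma 2.3 and the Cauchy–Schwarz inequality give $(P_n-P_0)(U\tilde X\delta)=O_P(\lambda_n^2)$. Finally, the definition of $H$ gives $P_0(U\tilde X\delta)=-(\hat\theta_n-\theta_0)E(f_0l_0\tilde X^2)$. □

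## 5. Rates of convergence under exponential growth.

In this section we assume (B3)–(B5). We write the excess as an integral over level sets, as in the mixture representation of scoring functions [Ehm, Gneiting, Jordan and Krüger (2016)]. Level sets that contain many observations contribute nothing positive, so only a few observations matter.

Fix $0<\gamma\le1/100$ and $0<\tau<1$. Consider an interval $I$ with $|I|\ge n^{2\gamma-1}$, and functions $g\in\mathscr G$ and $\varphi\in\mathscr P$ with $|g-\varphi|\le\tau$ on $\bar I$. Define

$$u^+=\inf\{u:P_0(\bar I\cap\{\varphi>u\})\le n^{\gamma-1}\},\qquad u^-=\sup\{u:P_0(\bar I\cap\{\varphi<u\})\le n^{\gamma-1}\}.$$

These levels are finite for large $n$. The *caps* $\bar I\cap\{\varphi>u^+\}$ and $\bar I\cap\{\varphi<u^-\}$ have probability at most $n^{\gamma-1}$.

An index $i$ with $Z_i\in I$ is an *upper peak* if $W_i>0$ and $g(T_i)>u^++2\tau$. It is a *lower peak* if $W_i<0$ and $g(T_i)<u^--2\tau$. The design point of a peak lies in the corresponding cap. Write $G_i^+=\max(G_i,0)\le D_i$.

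LEMMA 5.1. *Given $B\ge B_0$ and $\varepsilon>0$, there is a $\tau$ such that w.h.p., for all $I,g,\varphi$ as above,*

$$\Delta_I(g)\le\varepsilon n|I|+\sum_{\rm peaks}G_i^+(g(T_i)).$$

PROOF. We bound the contribution of the values $g(T_i)>B$, which is

$$\sum\nolimits_I[G_i(g(T_i)\vee B)-G_i(B)].$$

The values below $-B$ are treated symmetrically. Put $\tilde g=g\wedge(u^++2\tau)$ and $\tilde\varphi=\varphi\wedge u^+$. Then $|\tilde g-\tilde\varphi|\le2\tau$ on $\bar I$.

Suppose that $G_i(g(T_i)\vee B)-G_i(\tilde g(T_i)\vee B)$ is positive. Then $g(T_i)>\tilde g(T_i)\vee B$ and $Y_i>F(\tilde g(T_i)\vee B)$. So $i$ is an upper peak and $G_i(\tilde g(T_i)\vee B)\ge0$. The difference is therefore at most $G_i^+(g(T_i))$. It remains to treat $\tilde g$.

Let $\omega(\xi)=\int_B^{\xi\vee B}l(u)\,du$. By (B5), $\log(1+\omega)$ is Lipschitz. Thus

$$|\omega(\tilde g)-\omega(\tilde\varphi)|\le C_B\tau(1+\omega(\tilde\varphi))\quad\text{on }\bar I.$$

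For $u\ge B$ we have $Y_i-F(u)\le W_i-c_1$, where $c_1=F(B_0)-F(|g_0|_\infty)>0$. Hence

$$G_i(\tilde g(T_i)\vee B)-G_i(B)\le(W_i-c_1)\,\omega(\tilde g(T_i))\le U_i\,\omega(\tilde\varphi(T_i))+C_B\tau(|W_i|+c_1),$$

where now $U=W-c_1+C_B\tau(|W|+c_1)$.

For small $\tau$, we have $E(U\mid T)\le-c_1/2$. By Lemma 2.4, the last terms then sum to at most $\varepsilon n|I|/2$, after decreasing $\tau$ if necessary. Finally,

$$\sum\nolimits_IU_i\,\omega(\tilde\varphi(T_i))=\int_B^{u^+\vee B}l(u)\sum\nolimits_IU_i1\{\varphi(T_i)>u\}\,du.$$

For $u<u^+$, the set $\bar I\cap\{\varphi>u\}$ has probability larger than $n^{\gamma-1}$. By Lemma 2.4, w.h.p. all the inner sums are negative. □

LEMMA 5.2. *There is an $\varepsilon_1>0$ such that, for each fixed $B\ge B_0$, (3.3) holds uniformly over the competitors that satisfy (3.1) with $\varepsilon=\varepsilon_1$.*

PROOF. Take $\varepsilon_1$ from Lemma 3.1 with $\eta=\min(\eta_0,1/2)$. For the competitors in question, (3.2) gives

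$$|\theta|\le|\theta_0|+1,\qquad J(g)\le Cn^{k/(2k+1)},\qquad P_0(|g-g_0|<1)\ge1/2.$$

So $|m_1|\le C+J(g)$ on a set of measure at least $c$. By (2.4), $|m_1'|_\infty\le C(1+J(g))$. If $k\ge2$, it follows that $|m'|_\infty\le C\sqrt n$. If $k=1$, then $|m(z)-m(z')|\le Cn^{1/3}|z-z'|^{1/2}$.

Split each cell into intervals $I$ with lengths between $n^{-3/4}$ and $2n^{-3/4}$. In both cases the oscillation of $m$ on $I$ tends to zero uniformly. Apply Lemma 5.1 with $\varepsilon=\varepsilon_0$ and $\varphi=\theta x+m(z_I)$, where $z_I\in I$.

Since $\theta$ is bounded, the subset of $\bar I$ on which $\varphi\ge\sup_{\bar I}\varphi-\tau$ has probability at least $c\tau n^{-3/4}>n^{\gamma-1}$. Hence $u^+\ge\sup_{\bar I}\varphi-\tau$, and there is no upper peak. Likewise there is no lower peak. So the excess is at most $\varepsilon_0nh$ on every cell, and Lemma 3.2 applies. □

For $k\le2$ the caps are cut off by straight lines, and their union is small. This union is the wet part of convex geometry [see Bárány and Larman (1988)].

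THEOREM 5.3. *Assume* (B3)–(B5), *and let $k\in\{1,2\}$. If $E(D^q\mid T)$ is bounded for some $q>(2k+1)/(4k^2)$, then the estimator is well behaved.*

PROOF. Put $s=1/(2k+1)$. Then $n\lambda_n^2\ge cn^s$ and $4k^2/(2k+1)=2k-1+s$. After decreasing $q$, we may write

$$1/q=2k-1+s-\sigma,\qquad0<\sigma<s.$$

In particular, $1<1/q<4$. Take $\gamma=\sigma/100$ and $B=B_0$, and take $\tau$ from Lemma 5.1 with $\varepsilon=\varepsilon_1/2$.

We have $\sum_iD_i\le(\sum_iD_i^q)^{1/q}=O_P(n^{1/q})$. Every competitor therefore satisfies

$$J^2(g)\le J^2(g_0)+\frac{\sum_iD_i}{n\lambda_n^2}=O_P(n^{2k-1-\sigma}). \tag{5.1}$$

Let $N$ be the smallest number in $\{1,2,4,\dots\}$ with $N^{k-1/2}\ge J(g)/\tau$. Then $N^{2k-1}\le C(1+J^2(g))$. By (5.1), w.h.p. $N\le n^{1-2\gamma}$ for all competitors. Divide $[0,1]$ into $N$ equal intervals, and apply Lemma 5.1 on each with $\varphi$ from (2.3).

Rescale a strip $\bar I$ to the unit square, with coordinates $(x,v)$. A cap then has area at most $CNn^{\gamma-1}$. Since $\varphi$ is affine, a cap that contains $(x,v)$ contains the rectangle between this point and one of the corners. Every peak thus satisfies

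$$\min(x,1-x)\min(v,1-v)\le CNn^{\gamma-1}.$$

Let $E_N$ be the set of all such points in the $N$ strips. It depends on $g$ only through $N$, and $P_0(E_N)\le CNn^{\gamma-1}\log n$.

There are $O(\log n)$ possible values of $N$. By Markov's inequality, w.h.p. $\sum_{T_i\in E_N}D_i^q\le Nn^{2\gamma}$ for all of them. Consequently

$$\sum_{\rm peaks}D_i\le(Nn^{2\gamma})^{1/q}\le N^{2k-1}n^{s-\sigma+8\gamma}\le o(n\lambda_n^2)\,(1+J^2(g)).$$

So w.h.p. every competitor satisfies (3.1) with $\varepsilon_1$. Apply Lemma 5.2. □

For $k\ge3$ a cap can lie anywhere. We show instead that only a bounded number of peaks matter. Put

$$r=\lfloor(k-1)/2\rfloor.$$

LEMMA 5.4. *Let $k\ge3$, and suppose that $P(D>t\mid T)\le C/t$ for all $t>0$. Fix $B\ge B_0$ and $\varepsilon>0$. Then w.h.p. every competitor has $J(g)\le\sqrt n$ and*

$$\Delta(g)\le\varepsilon n+\sum_{i\in\Pi(g)}G_i^+(g(T_i)),$$

*where $\Pi(g)$ consists of at most $r$ indices with $W_i>0$ and at most $r$ indices with $W_i<0$. If $\Pi(g)$ is not empty, then $|m_1'|_\infty\ge n^{2/3}$. If it contains an index with $W_i<0$, then $m_1$ has a local minimum in $(0,1)$.*

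PROOF. Since $ED^q<\infty$ for all $q<1$, we have $\sum_iD_i=o_P(n^{1+1/(2k+1)})$. The first inequality in (5.1) gives $J(g)\le\sqrt n$.

Take $\gamma=1/100$, and take $\tau$ from Lemma 5.1 with $\varepsilon/2$. Divide $[0,1]$ into $N=\lceil(\sqrt n/\tau)^{2/5}\rceil=O(n^{0.2})$ equal intervals. On each of them, (2.3) approximates $g$ within $\tau$. By (2.8), each cap contains $O(n^{0.01})$ design points. So there are $O(n^{0.21})$ peaks.

Call $i$ *large* if $D_i>n^{0.78}$, and let $\Pi(g)$ be the set of large peaks. The other peaks contribute $O(n^{0.99})$. This proves the bound on $\Delta(g)$.

Given $T_i$, the index $i$ is large with probability at most $Cn^{-0.78}$. Hence w.h.p. the following statements hold for all large indices:

- $n^{-1/4}\le X_i\le1-n^{-1/4}$;
- the points $Z_i$ are at least $n^{-1/2}$ apart;
- the points $Z_i$ are at least $n^{-1/2}$ from the endpoints of the $N$ intervals.

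Indeed, the expected numbers of violations are $O(n^{-0.03})$, $O(n^{-0.06})$ and $O(n^{-0.08})$.

Let $i$ be a large upper peak, and suppose $\theta\ge0$. (For $\theta<0$, replace $[X_i,1]$ below by $[0,X_i]$.) The rectangle $[X_i,1]\times[Z_i,Z_i+n^{-0.7}]$ lies in one strip and has probability at least $cn^{-0.95}$. It is therefore not contained in the cap.

Since $\varphi$ has slope $\theta$, there is a $z_+\in[Z_i,Z_i+n^{-0.7}]$ with $\varphi(X_i,z_+)\le u^+$. Then

$$g(X_i,z_+)\le u^++\tau<g(T_i)-\tau,$$

so that $m(z_+)<m(Z_i)-\tau$. In the same way we find such a point $z_-$ to the left of $Z_i$. Because $|m_2'|_\infty\le\sqrt n$, for large $n$

$$m_1(z_\pm)<m_1(Z_i)-\tau/2.$$

Thus $m_1$ has a local maximum within $n^{-0.7}$ of $Z_i$, and $|m_1'|_\infty\ge\tau n^{0.7}/2\ge n^{2/3}$. Different large upper peaks give different maxima. A nonconstant polynomial of degree less than $k$ has at most $r$ local maxima. Lower peaks give local minima by the same argument. □

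THEOREM 5.5. *Assume* (B3)–(B5), *and let $k\ge3$. If $P(D>t\mid T)\le C/t$ for all $t>0$, and $tP(D>t)\to0$ as $t\to\infty$, then the estimator is well behaved. In particular, this holds if $E(D\mid T)$ is bounded.*

PROOF. The second tail condition gives $\max_iD_i=o_P(n)$. Combine Lemma 5.4, for $\varepsilon=\varepsilon_1/2$, with Lemma 5.2. □

## 6. Examples.

EXAMPLE 1. Here $D\le CW^2$. By Theorem 3.4, a bounded conditional moment of $|W|$ of order $2+1/k$ suffices, for every link allowed by (B0). No global bounds on $l$ are needed.

EXAMPLE 2. Since $\mu_0$ stays away from $0$ and $1$, we have $D\le C\int_0^1s(1-s)/V(s)\,ds$. Theorem 3.4 applies, whether or not the criterion is concave.

EXAMPLE 3. Here $l(\xi)=e^{(1-p)\xi}$, and (B0), (B2), (B4) and (B5) hold. For $p\le2$, the variable $D=\int_{\mu_0}^Y(Y-s)s^{-p}ds$ is bounded by a polynomial in $Y$ and $|\log Y|$. Theorem 3.4 applies, even with (B1) as the only design condition. For $p=2$, this supplies the step left open in Example 3 of Mammen and van de Geer (1997). The case $p>2$ is the subject of Section 7.

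We now show that the exponent in Theorem 3.4 is the best possible. It follows that (B5) cannot be dropped in Section 5.

THEOREM 6.1. *Let $F(\xi)=\xi$, let $T$ be uniform on $[0,1]^2$, and let $Y$ be standard normal and independent of $T$. Take $\lambda_n=n^{-k/(2k+1)}$. There is a smooth positive $V$ such that $ED^q<\infty$ for all $0<q<1+1/(2k)$, and the estimator breaks down along a subsequence.*

PROOF. Define recursively $u_1=3$,

$$n_j=\left\lceil\frac{u_j}{P(Y>u_j+2)}\right\rceil,\qquad w_j=u_j^3\,n_j^{2k/(2k+1)},\qquad u_{j+1}=u_j+3+\sum_{i\le j}w_i.$$

Let $\chi_j$ be a smooth probability density supported in $[u_j,u_j+n_j^{-4}]$, and put $1/V=l=1+\sum_jw_j\chi_j$. Then

$$D\le Y^2/2+\sum_jw_j(Y-u_j)_+.$$

Gaussian tail bounds give $u_j=n_j^{o(1)}$ and $E(Y-u_j)_+^q\le CP(Y>u_j)=n_j^{-1+o(1)}$. So the $j$th term has $L_q$ norm at most $n_j^{2k/(2k+1)-1/q+o(1)}$. These norms are summable for $1\le q<1+1/(2k)$.

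Let $n=n_j$ and $u=u_j$. W.h.p. there is an $i$ with $Y_i>u+2$; take the first one. By independence, w.h.p. every other design point has its $z$-coordinate at distance at least $n^{-2}$ from $Z_i$. Put

$$\psi(s)=(1-s^2)_+^{k+1},\qquad g(x,z)=(u+n^{-4})\,\psi((z-Z_i)/h).$$

Then $G_i(g(T_i))\ge w_j$.

At every other design point, $0\le g\le u$. Since $\int_0^ul\le2u$, and $g$ vanishes outside three cells, (2.9) shows that these points contribute at least $-Cu^2nh$ in total. The penalty is at most $Cn\lambda_n^2u^2h^{1-2k}\le Cu^2nh$. Hence $L_n(g)\ge w_j/2$ w.h.p. as $j\to\infty$. This is of larger order than $n\lambda_n^2$, so Corollary 3.3 applies. □

## 7. Lower bounds for Example 3.

In this section (B3) holds, $Y$ is conditionally exponential with mean $e^{g_0(T)}$, $F(\xi)=e^\xi$, and $V(s)=s^p$ with $p>2$. Then $G_i(\xi)=K(Y_i,\xi)-K(Y_i,g_0(T_i))$, where

$$K(y,\xi)=\frac{e^{(2-p)\xi}}{p-2}-\frac{y\,e^{(1-p)\xi}}{p-1}.$$

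The function $K(y,\cdot)$ tends to $-\infty$ at $-\infty$ and to $0$ at $+\infty$. Moreover,

$$K(y,\xi)>0\ \text{ for }\xi\ge\log y,\qquad\max_\xi K(y,\xi)=K(y,\log y)=\frac{y^{2-p}}{(p-1)(p-2)}. \tag{7.1}$$

It follows that $D\le C(Y^{2-p}+Y)$, and so

$$P(D>t\mid T)\le Ct^{-1/(p-2)}. \tag{7.2}$$

Let $Y_{(1)}<Y_{(2)}<\cdots$ be the ordered responses. The density of $Y$ at zero is $\beta=E(1/\mu_0(T))$. Hence any fixed number of the variables $n\beta Y_{(1)},n\beta Y_{(2)},\dots$ converge jointly in distribution to the arrival times $S_1,S_2,\dots$ of a unit Poisson process.

LEMMA 7.1. *Almost surely, $L_n$ attains its supremum.*

PROOF. Write a maximizing sequence as $g_\nu=\varphi_\nu+m_{2,\nu}$, with $\varphi_\nu\in\mathscr P$. The numbers $J(g_\nu)$ are bounded, and the $g_\nu(T_j)$ are bounded below. Along a subsequence, $m_{2,\nu}\to m_2$ uniformly, $J(m_2)\le\liminf J(g_\nu)$, and $\varphi_\nu(T_j)\to b_j\in(-\infty,\infty]$ for each $j$.

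By finite-dimensional linear algebra, there are $\tilde\varphi_\nu\to0$ in $\mathscr P$ with $(\varphi_\nu+\tilde\varphi_\nu)(T_j)=b_j$ whenever $b_j$ is finite. If $b_j=\infty$, then $K(Y_j,g_\nu(T_j))\to0$, while the corresponding term for $\varphi_\nu+\tilde\varphi_\nu+m_2$ is eventually positive. So this last function attains the supremum for large $\nu$. □

THEOREM 7.2. *Let $p_k$ be as in (1.5). If $p<p_k$, the estimator is well behaved. If $p>p_k$, it breaks down, provided that $k\ge3$ or $\lambda_n=O_P(n^{-k/(2k+1)})$.*

PROOF. For $k\le2$ we have $p_k-2=4k^2/(2k+1)$. So the first claim follows from (7.2) and Theorems 5.3 and 5.5. For the second claim we show that $\sup L_n/n\to\infty$ in probability. Note that $\sum_jK(Y_j,g_0(T_j))=O_P(n)$.

Let $k\le2$, let $i$ be the index of the smallest response, and put $d=1/(n\log n)$. For fixed $A$, the expected number of pairs $j\ne j'$ with $Y_j\le A/n$ and $|Z_j-Z_{j'}|\le d$ tends to zero. So w.h.p. no other $Z_j$ is within $d$ of $Z_i$. Also w.h.p. all responses lie in $[n^{-2},n]$. With $\psi$ as in Theorem 6.1, take

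$$g(x,z)=\log n-(\log n-\log Y_i)\,\psi((z-Z_i)/d).$$

By (7.1), all terms $K(Y_j,g(T_j))$ are positive, and the $i$th is of exact order $n^{p-2}$ in probability. The penalty is at most

$$Cn\lambda_n^2(\log n)^2d^{1-2k}=O_P\big(n^{4k^2/(2k+1)}(\log n)^{2k+1}\big).$$

For $p>p_k$, both this and $n$ are of smaller order than $n^{p-2}$.

Let $k\ge3$, and let $z_1,\dots,z_r$ be the $z$-coordinates of the $r$ smallest responses. Choose a polynomial $\pi$ of degree less than $r$ with $\pi(z_j)=\log Y_{(j)}$. Put

$$\varphi(x,z)=\pi(z)+R\prod_{j=1}^r(z-z_j)^2.$$

The product is the usual certificate that the moment curve is neighborly [Gale (1963)]. Since $2r<k$, we have $\varphi\in\mathscr P$. For $R$ large, $\varphi(T_j)\ge\log Y_j$ for all $j$. Therefore

$$\sum_{j=1}^nK(Y_j,\varphi(T_j))\ge\frac1{(p-1)(p-2)}\sum_{j=1}^rY_{(j)}^{2-p}. \tag{7.3}$$

The right side is of order $n^{p-2}$, and $\varphi$ has no penalty. □

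By (7.2), $E(D^q\mid T)$ is bounded for every $0<q<1/(p-2)$. Letting $p\downarrow p_k$ shows that the orders $3/4$, $5/16$ and $1$ in Section 5 cannot be lowered.

We turn to the critical case $p=3$, $k\ge3$. It shows that the condition $tP(D>t)\to0$ cannot be omitted from Theorem 5.5. Put

$$\Lambda_n=\sum_{j=1}^r\frac1{n\beta Y_{(j)}}.$$

THEOREM 7.3. *Let $p=3$ and $k\ge3$. Then*

$$P(\Lambda_n<1)\to P\Big(\sum_{j=1}^rS_j^{-1}<1\Big)\in(0,1),$$

*and the limit is $1/e$ for $k=3,4$. On the event $\{\Lambda_n<1\}$, (1.4) holds. On its complement, $P_0(\{t:|\hat g_n(t)|\le\sqrt n\})=o_P(1)$.*

PROOF. The variable $\Lambda_n$ converges in distribution to $\sum_{j\le r}S_j^{-1}$, which has a continuous law with support $[0,\infty)$. For $r=1$ the limiting probability is $P(S_1>1)=1/e$. It suffices to prove the other two claims on $\{\Lambda_n<1-\eta\}$ and $\{\Lambda_n>1+\eta\}$, for each fixed $\eta\in(0,1)$.

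Now $K(y,\xi)=e^{-\xi}-ye^{-2\xi}/2$, and

$$M(t,\xi)=\frac1{2\mu_0(t)}-e^{-\xi}+\frac{\mu_0(t)}2e^{-2\xi}\ge0.$$

Choose $B$ so large that $M(t,\pm B)\ge1/(2\mu_0(t))-\beta\eta/16$ for all $t$. Apply Lemmas 2.2 and 5.4 with $\varepsilon=\min(\varepsilon_1,\kappa^2,\beta\eta/16)$. Competitors with $\Pi(g)$ empty satisfy (3.3), by Lemma 5.2.

Suppose that $\Pi(g)$ is not empty. By (2.4), for every $x$ the polynomial $z\mapsto\theta x+m_1(z)$ has supremum norm at least $cn^{2/3}$. Since $|m_2|_\infty\le\sqrt n$, (2.4) also gives

$$P_0(|g|\le\sqrt n)=o(1), \tag{7.4}$$

uniformly over these competitors. Hence $\int M(t,g^B(t))\,dP_0\ge\beta/2-\beta\eta/16-o(1)$. Indices with $W_i>0$ have $D_i\le C(1+\max_jY_j)=O_P(\log n)$. Adding the bounds of the two lemmas, we get w.h.p.

$$L_n(g)\le\sum_{i\in\Pi(g),\ W_i<0}G_i^+(g(T_i))-\frac{n\beta}2\Big(1-\frac\eta2\Big). \tag{7.5}$$

If $W_i<0$, then $D_i\le1/(2Y_i)$ by (7.1). So the sum in (7.5) is at most $n\beta\Lambda_n/2$. On $\{\Lambda_n<1-\eta\}$, this contradicts $L_n(g)\ge0$. There all competitors have $\Pi(g)$ empty, and (1.4) follows.

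By the law of large numbers, $\sum_jK(Y_j,g_0(T_j))=n\beta/2+o_P(n)$. So (7.3) gives

$$L_n(\hat g_n)\ge\frac{n\beta}2(\Lambda_n-1)-o_P(n).$$

On $\{\Lambda_n>1+\eta\}$, this is incompatible with (3.3). There $\Pi(\hat g_n)$ is not empty, apart from an event of vanishing probability, and (7.4) applies. □

For $k=3$ we show that the failure reaches the slope as well.

THEOREM 7.4. *Let $p=3$ and $k=3$. For every $A>0$,*

$$P(|\hat\theta_n-\theta_0|\le A)\to1/e.$$

PROOF. On $\{\Lambda_n<1\}$, Theorem 7.3 gives $\hat\theta_n-\theta_0=o_P(1)$. It remains to show that the event $\{\Lambda_n>1+\eta,\ |\hat\theta_n|\le A\}$ has vanishing probability, for all $A$ and all $\eta\in(0,1)$. We work on this event and construct a function that is better than $\hat g_n$.

*Step 1: the fit is convex in $z$ and has one deep point.* Here $r=1$. By the preceding proof and (7.5), $\Pi(\hat g_n)$ contains an index $i$ with $W_i<0$ and $G_i(\hat g_n(T_i))\ge n\beta/4$. Put $\xi_0=\hat g_n(T_i)$. Then $K(Y_i,\xi_0)\ge n\beta/4$, so that $Y_i\le2/(n\beta)$ and $n\beta/4\le e^{-\xi_0}\le2/Y_{(1)}$. Thus

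$$\xi_0=-\log n+O_P(1).$$

By Lemma 5.4, the quadratic part $m_1$ of $\hat m_n$ has a minimum in $(0,1)$, and $|m_1'|_\infty\ge n^{2/3}$. Hence $m_1''\ge n^{2/3}>\sqrt n\ge|m_2''|_\infty$. So $\hat m_n$ is convex. Comparing $\hat g_n$ with $\varphi$ in (7.3), and using $K(Y_i,\xi_0)\le1/(2Y_{(1)})$, we also get

$$\sum_{j\ne i}K(Y_j,\hat g_n(T_j))\ge0. \tag{7.6}$$

*Step 2: only two other observations matter.* List the observations to the right of $Z_i$ by their distances $s_1<s_2<\cdots$ from $Z_i$. Let $y_j$ be their responses, and $\xi_j$ the values of $\hat g_n$ at their design points. W.h.p. there are at least two of them, and

$$\frac{s_1}{s_2-s_1}=O_P(1),\qquad\sum_{j:\,s_j<9s_1}(1+1/y_j)=O_P(1). \tag{7.7}$$

To see this, consider all indices $i$ with $Y_i\le2/(n\beta)$. Their expected number is bounded, so it suffices to check (7.7) conditionally on a given index being one of them. Then $Z_i$ has a bounded density, and the other observations are independent with law $P_0$. So $ns_2=O_P(1)$. Within distance $R/n$ of $Z_i$, the expected number of observations is $O(R)$. The expected number with response below $\alpha$ is $O(R\alpha)$, and so is the expected number of pairs whose $z$-coordinates differ by less than $\alpha/n$. This proves (7.7).

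Put $v_j=\hat m_n(Z_i+s_j)-\hat m_n(Z_i)$. By convexity and $|\hat\theta_n|\le A$,

$$v_j\ge(s_j/s_1)\,v_1,\qquad|\xi_j-\xi_0-v_j|\le A. \tag{7.8}$$

By (7.6), $-K(y_1,\xi_1)\le\sum_j1/(2Y_j)=O_P(n^{1.2})$. With (7.7), this gives $e^{-\xi_1}=O_P(n^{0.6})$, so w.h.p. $v_1\ge(\log n)/3$. By (7.8), $\xi_j\ge2\log n-O_P(1)$ uniformly over $s_j\ge9s_1$. Since $K(y,\xi)\le e^{-\xi}$, the positive parts of these terms sum to $O_P(1/n)$. By (7.1) and (7.7), the positive parts of the remaining terms sum to $O_P(1)$.

The same bounds hold to the left of $Z_i$. So (7.6) now gives $K(y_1,\xi_1)\ge-O_P(1)$. It follows that $\xi_1\ge-O_P(1)$ and $v_1\ge\log n-O_P(1)$.

By (7.7), we have $s_2\ge(1+2\alpha)s_1$ for a fixed $\alpha\in(0,1)$, outside an event of arbitrarily small probability. Then (7.8) gives $\xi_j\ge\alpha\log n$ for all $j\ge2$, w.h.p. The left side is treated in the same way.

Let $\mathscr N$ consist of $i$ and its nearest neighbor on each side. Since $\max_jY_j=O_P(\log n)$, we have shown that

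$$\hat g_n(T_j)>\log Y_j\quad(j\notin\mathscr N),\qquad\sum_{j\notin\mathscr N}K(Y_j,\hat g_n(T_j))=O_P(n^{-\alpha}). \tag{7.9}$$

*Step 3: an improvement.* The space $\mathscr P$ has dimension four. So some nonzero $\tilde\varphi\in\mathscr P$ vanishes at the three design points indexed by $\mathscr N$. By (B3), almost surely it vanishes at no other design point. Choose its sign so that it is negative at one of them.

Increase $t$ from zero until $(\hat g_n+t\tilde\varphi)(T_j)=\log Y_j$ for the first time for some $j\notin\mathscr N$. The penalty and the terms indexed by $\mathscr N$ do not change. By (7.1), all other terms are still positive, and one of them is at least $1/(2\max_jY_j)$. This is of larger order than the sum in (7.9), which contradicts the maximality of $\hat g_n$. □

REMARK 7.1. The upper bounds in these proofs hold for all competitors. For $k\ge3$, the comparison functions lie in $\mathscr P$ or in $\hat g_n+\mathscr P$. So if $g_0\in\mathscr P$, Lemma 7.1 and Theorems 7.3 and 7.4 also hold for the maximizer over $\mathscr P$. In particular, consider the ordinary quasi-likelihood fit with log link, variance function $s^3$ and regressors $1,x,z,z^2$, applied to exponential responses with a correctly specified mean and a design satisfying (B3). Its global maximizer is close to the true parameter with limiting probability $1/e$, and otherwise diverges.
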